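# How Many Evaluations Is a Low Fidelity Approximation Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity methods use cheap approximations to save evaluations of an expensive function $f$. We ask how many evaluations can be saved by any method, on any task. We define the *worth* of the approximations as the number of noisy evaluations of $f$ needed to manufacture substitutes whose joint law with $f$ is correct up to total variation distance $\delta$. In the Gaussian process model of Kandasamy, Dasarathy, Oliva, Schneider and Póczos, the worth is finite for every kernel. Consequently, every multi-fidelity strategy is matched, with probability $1-\delta$, by a single fidelity strategy given an additive head start that does not depend on the capital. For Matérn kernels with $\nu>2$ on $[0,r]^d$ and approximations of accuracy $\zeta$, we show that the worth is $r^{2d}\zeta^{-2-2d/\nu}\delta^{-2}$ up to logarithmic factors. This is polynomially more than the cost of learning $f$ to accuracy $\zeta$.

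## 1. Introduction

In multi-fidelity bandit optimisation, a learner maximises an expensive function $f$ with the help of cheaper approximations. Kandasamy et al. (2019) model these functions as independent Gaussian processes (GPs), conditioned on the event that each approximation is uniformly close to $f$. The regret bound for their algorithm, MF-GP-UCB, involves the information gain of a small good set in place of the whole domain. This suggests an advantage by a constant factor which persists as the capital grows.

A comparison of upper bounds does not tell us what the approximations themselves contribute. Consider an engineer who loses access to a simulator but can still run the real experiment. She could spend some experiments on building a substitute, and then carry on as before. If the substitute has the same joint distribution with $f$ as the simulator, it serves equally well for every purpose. The cost of building it is therefore an exchange rate between approximations and evaluations.

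In this paper we determine that exchange rate. **Our contributions** are:

1. We show, for arbitrary priors, that approximations have finite worth for all $\delta>0$ exactly when their joint law with $f$ is absolutely continuous with respect to the product of the marginals. This holds in the model above. There, even free and noiseless approximations give only an additive head start.
2. We determine the worth for Matérn kernels, up to logarithms, jointly in the accuracy, the domain size and $\delta$. For fixed $\delta$ it is of order $(\zeta^{-1}\log(1/\xi))^2$, where $\xi$ is the probability of the conditioning event. The same $\xi$ appears in the confidence parameter of MF-GP-UCB.
3. We give an adaptive procedure which attains this rate. It samples a GP conditioned to lie in a tube around an unknown function, while measuring that function precisely at only a few places.

### Related Work

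Regret upper bounds for multi-fidelity GP optimisation were given by Kandasamy et al. (2017, 2019) and, for autoregressive models, by Lu et al. (2026). Lower bounds are known for deterministic function classes (Fiegel et al., 2020; de Montbrun and Gerchinovitz, 2024) and for independent arms at vanishing error probability (Poiani et al., 2024). Mikkola et al. (2023) bound how much a multi-fidelity method loses against a single fidelity one, whereas we bound how much it can gain.

Two works are close in spirit to our head start theorem. Dovonon and Zeitler (2023) observe empirically that low fidelities act mostly as a warm start. Iwazaki (2025) shows that GP-UCB (Srinivas et al., 2010) concentrates its own queries, so that its regret is also governed by a local information gain. We know of no earlier reduction from all multi-fidelity strategies to single fidelity strategies at an additive cost.

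Our definition is a sequential Bayesian version of the comparison of experiments of Blackwell (1953) and Le Cam (1964). Lou et al. (2024, 2025) construct such reductions between location models, and Bernoulli factories (Keane and O'Brien, 1994) simulate one oracle from another. In our problem the output is a whole function, with strongly dependent errors and a hard constraint. That sharp edges in a noise distribution carry extra information is classical; see Meister and Reiß (2013) for regression.

Our proofs borrow several ideas. Sampling most variables first and completing small components by rejection comes from the algorithmic local lemma (Beck, 1991; Feng et al., 2021). Deciding acceptance from partial information is used in exact simulation (Beskos and Roberts, 2005). Lemma 10 is an estimate in the style of Wegner (1981), and Lemma 11 uses the change of variables behind the Kac–Rice formula (Azaïs and Wschebor, 2009). Lemma 13 uses noisy branch and bound, as in Bubeck et al. (2011).

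Section 2 gives the definitions. Sections 3 and 4 describe a simple construction and our main one. We state our results in Section 5 and prove them in Section 6.

## 2. Problem Set Up

### 2.1 The Generative Process

We use the model of Kandasamy et al. (2019) on $\mathcal X=[0,r]^d$. Under $\mathbb P_{\rm GP}$, the functions $f^{(1)},\dots,f^{(M)}$ are independent draws from $\mathcal{GP}(0,\kappa)$ with continuous paths. Given $\zeta^{(1)}>\dots>\zeta^{(M-1)}>0$, let
$$
A=\{\|f^{(m)}-f^{(M)}\|_\infty\le\zeta^{(m)}\ \text{ for all } m<M\},\qquad \xi=\mathbb P_{\rm GP}(A)>0 .
$$
The prior is $\mathbb P=\mathbb P_{\rm GP}(\cdot\mid A)$. We write $f=f^{(M)}$ for the target and $\mathbf g=(f^{(1)},\dots,f^{(M-1)})$ for the approximations. Given $f$, the approximations are independent, and each is a GP conditioned to lie in a tube around $f$.

A query to $f^{(m)}$ costs $\lambda^{(m)}$ and returns a function value plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta>0$. The simple regret $S(\Lambda)$ is the smallest value of $\max f-f(x_t)$ over the queries to $f$ made within capital $\Lambda$. It is $+\infty$ if there are none.

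### 2.2 The Worth of an Approximation

**Definition 1.** An *$n$-query emulator* is a randomised sequential procedure which makes at most $n$ queries, all to $f$, and outputs continuous functions $\hat{\mathbf g}$. Its *error* is the total variation distance between the laws of $(f,\hat{\mathbf g})$ and $(f,\mathbf g)$. The *worth* $W(\delta)$ is the least $n$ for which some $n$-query emulator has error at most $\delta$.

The emulator knows the prior, and we do not restrict its computation. Both pairs have the same first marginal, so the error is the expected distance between the conditional laws of $\hat{\mathbf g}$ and $\mathbf g$ given $f$.

**Challenges:** An accurate estimate of $f$ is not an emulator. As we will see, a real approximation comes extremely close to the wall of its tube without crossing it, and the emulator has to do the same. Learning $f$ everywhere to the precision of this gap is too costly. Rejection sampling of whole functions almost never accepts, and repairing violations after the fact changes the law.

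### 2.3 Some Useful Properties of Gaussian Measures

We use Dudley's entropy bound, Gaussian concentration and the following facts. See Bogachev (1998) for background.

**(G1)** Integrating a log-concave function over some independent Gaussian variables gives a log-concave function of the remaining variables (Prékopa, 1973).

**(G2)** Closed symmetric convex sets are positively correlated under any centred Gaussian measure (Royen, 2014). Hence $\mathbb P(E)\ge\mathbb P_{\rm GP}(E)$ for every such event $E$.

**(G3)** Let $\mu$ have a bounded log-concave density with respect to a Gaussian measure, and let $F$ be bounded and Lipschitz. Then
$$\mathbb E_\mu|F-\mathbb E_\mu F|\le 2\,\mathbb E_\mu\|\nabla F\| .$$
Here $\|\nabla F\|$ is the largest derivative in a direction of unit Cameron–Martin norm, which exists almost everywhere. In finite dimensions this follows from the Gaussian inequality of Pisier (1986) and the contraction theorem of Caffarelli (2000). The general case follows by conditioning the density and $F$ on finitely many Gaussian coordinates, using (G1) and martingale convergence.

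**(G4)** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. Suppose $\|\sum_i z_i\psi_i\|_{\mathcal H}\le\|z\|_2$ for all $z$. Then a draw from $\mathcal{GP}(0,\kappa)$ can be written as $\sum_iZ_i\psi_i$, with independent standard normal $Z_i$, plus an independent centred GP.

For the Matérn kernel with smoothness $\nu$, the spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. Thus $\mathcal H$ consists of the restrictions to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.

## 3. A Plug-in Emulator

The obvious approach is to estimate $f$ and sample from a slightly narrower tube around the estimate. Let $\phi_m=-\log\mathbb P_{\rm GP}(\|f^{(m)}-f\|_\infty\le\zeta^{(m)}/2)$.

**Proposition 2.** *Suppose $n$ queries give an estimate $\hat f$ with $\mathbb P(\|\hat f-f\|_\infty>s)\le\delta'$, where $s\le\zeta^{(M-1)}/4$. For each $m<M$, independently draw a GP conditioned to lie within $\zeta^{(m)}-s$ of $\hat f$. This emulator has error at most $\delta'+\sum_{m<M}4s\phi_m/\zeta^{(m)}$.*

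If a conditioning event has probability zero, the output is arbitrary. This emulator is nearly optimal for the squared exponential (SE) kernel. For the Matérn kernel on a fixed domain, it asks for $s$ of order $\zeta^{1+d/\nu}$, where $\zeta=\zeta^{(M-1)}$. At the usual nonparametric rate (Stone, 1982), that takes about $\zeta^{-(1+d/\nu)(2+d/\nu)}$ queries, which is polynomially too many.

## 4. A Two-stage Emulator

Let $\kappa$ be a Matérn kernel. Fix one approximation $g=f^{(m)}$, and write $\zeta$ for the half-width of its tube.

For $\ell\le1$ with $r/\ell$ an integer, divide $\mathcal X$ into $N=(r/\ell)^d$ closed *cells* $Q$ of side $\ell$ and centre $c_Q$, indexed by integer vectors. Let $Q^+$ be the union of $Q$ and the cells touching it. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. Define
$$
\psi_{Q,0}(x)=\chi\Big(\frac{x-c_Q}{\ell}\Big),\qquad \psi_{Q,i}(x)=\psi_{Q,0}(x)\,\frac{(x-c_Q)_i}{\ell}\quad(1\le i\le d),
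$$
and write $z\cdot\psi=\sum_{Q,i}z_{Q,i}\psi_{Q,i}$. The coefficients of $Q$ add an affine function on $Q$ and have no effect outside $Q^+$.

**Lemma 3.** *There is a constant $c_0\le\frac12$ such that, with $a=c_0\ell^\nu$ and any $0\le\epsilon\le a$, we can write under $\mathbb P_{\rm GP}$*
$$
g=g_0+\epsilon Z\cdot\psi,\qquad g_0=g_{00}+a\sum_QU_Q\psi_{Q,0}.
$$
*Here $g_{00}$ is a centred GP, the coordinates of $U$ and $Z$ are standard normal, and all are independent.*

The variables $U$ are used only in the analysis. The emulator first draws $g_0$, whose law depends smoothly on $f$ because $Z$ has been integrated out. It then draws $Z$, which is constrained only where $g_0$ is near the wall.

Call two cells *linked* if their indices differ by at most $2$ in every coordinate. The *clusters* of a set of cells are its connected components under this relation. The parameters $B,\ell,\epsilon,\tau$ below are specified in Section 6.3. The measure $\mathbb P'$, also defined there, is the prior with a negligible event removed.

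> **Algorithm 1** (emulating $g$)
>
> 1. Query $f$ on the fixed design of Lemma 12, obtaining data $Y$. Draw $\hat g_0$ from $\mathbb P'(g_0\in\cdot\mid Y)$.
> 2. For each cell $Q$, estimate $\max_Q|\hat g_0-f|$ to within $\tau$. *Mark* $Q$ if the estimate is at least $\zeta-2\tau$.
> 3. For each cluster of marked cells, draw the coefficients of its cells and of the cells touching it as independent standard normals conditioned on $[-B,B]$. Repeat until each cell of the cluster passes the test of Lemma 13 for $\max_Q|\hat g_0+\epsilon z\cdot\psi-f|\le\zeta$.
> 4. Draw the remaining coefficients once from the same law, and return $\hat g=\hat g_0+\epsilon z\cdot\psi$.
>
> If a test aborts or the query budget runs out, return $\hat g=0$.

## 5. Theoretical Results

### 5.1 A Preview

We first explain the Matérn rate informally, ignoring logarithms, $\eta$ and $\delta$. The difference $g-f$ varies by order $\zeta$ over distances of order $\zeta^{1/\nu}$. It therefore has about
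$$D=r^d\zeta^{-d/\nu}$$
local extrema. Their heights are spread over the tube, so the $k$th closest to the wall is at distance about $k\zeta/D$ from it.

Checking that this extremum lies inside the tube takes $(k\zeta/D)^{-2}$ queries. The sum over $k$ is of order $D^2/\zeta^2$, and the closest extremum alone costs that much. By comparison, learning $f$ to accuracy $\zeta$ takes only $D/\zeta^2$ queries.

The harder point is that the emulator chooses $g_0$ before it knows $f$ precisely. With $n_0$ queries per cell, the remaining uncertainty changes the log-likelihood of $g_0$ by about $1/(\zeta\sqrt{n_0})$ per cell. These changes add in quadrature, so $n_0\approx D/\zeta^2$ suffices. The total is again $D^2/\zeta^2$.

### 5.2 General Priors

**Theorem 4.** *Let $(f,\mathbf g)$ have any joint law on $C(\mathcal X)^M$. The infimum of the error over all $n$ and all $n$-query emulators equals the mass of the part of this law which is singular to the product of the laws of $f$ and $\mathbf g$. In particular, in the model of Section 2.1, $W(\delta)<\infty$ for every kernel and every $\delta>0$.*

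This separates the model from the autoregressive one of Kennedy and O'Hagan (2000). Suppose $f=\varrho g+\sqrt{1-\varrho^2}\,g'$, where $0<|\varrho|<1$ and $g,g'$ are independent GPs with the same kernel of infinite rank. The empirical correlation of the normalised Karhunen–Loève coefficients of $f$ and $g$ tends to $\varrho$, whereas under the product law it tends to $0$. The two laws are singular, so every emulator has error $1$.

**Theorem 5.** *In the model of Section 2.1, fix $\delta>0$ and any multi-fidelity strategy, with regret $S^{\rm mf}$. It may even observe the approximations for free and without noise. There is a single fidelity strategy, with regret $S^{\rm sf}$, and a coupling of the two runs on the same $f$, such that with probability at least $1-\delta$,*
$$
S^{\rm sf}\big(\Lambda+\lambda^{(M)}W(\delta)\big)\le S^{\rm mf}(\Lambda)\qquad\text{for all }\Lambda\ge0 .
$$

Let $\Lambda^{\rm sf}(s,\alpha)$ and $\Lambda^{\rm mf}(s,\alpha)$ be the infimal capitals with which the two kinds of strategy can reach regret $s$ with probability $\alpha$. Theorem 5 gives
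$$\Lambda^{\rm sf}(s,\alpha-\delta)\le\Lambda^{\rm mf}(s,\alpha)+\lambda^{(M)}W(\delta)\qquad\text{for all }s>0.$$
Thus, after an arbitrarily small change in confidence, no constant factor separates the best strategies of the two kinds as the required capital grows. The asymptotic factor of Kandasamy et al. (2019) compares bounds for two particular algorithms, and cannot be such a separation.

### 5.3 Matérn and SE Kernels

Here $\zeta=\zeta^{(M-1)}$ and $D=r^d\zeta^{-d/\nu}$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $M$ and the kernel, and may change from line to line.

**Theorem 6.** *Let $\kappa$ be a Matérn kernel with $\nu>2$. For all $r\ge1$, $\zeta^{(1)}\le1$ and $0<\delta\le1/14$,*
$$
\eta^2\Big(\frac{c\,D^2}{\zeta^2\delta^2\log(2/\delta)}-Cr^d\Big)\;\le\;W(\delta)\;\le\;C(1+\eta^2)\,\frac{D^2}{\zeta^2\delta^2}\,\log^C\!\Big(\frac r{\zeta\delta}\Big).
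$$
*Moreover, if $D\to\infty$ and $n=o(\eta^2D^2/\zeta^2)$, then the least error of an $n$-query emulator tends to $1$.*

The condition $\nu>2$ is also the one used by Kandasamy et al. (2019). Our lower bounds hold for all $\nu>0$.

For $\zeta\le\frac12$, the quantity $D$ has the order of $\log(1/\xi)$. Indeed, $\log(1/\xi)\le CD$ by (G2) and the small ball estimate of van der Vaart and van Zanten (2011). The reverse inequality follows from Lemma 8, applied to a tube of twice the width. This gives the form of the rate stated in the introduction.

The lower bound exhibits a task for which the approximation does save this many evaluations: naming a function whose distance from $f$ is just under $\zeta$. For simple regret, $W(\delta)$ is an upper bound on the saving, and we do not claim that it is attained.

**Corollary 7.** *Let $\kappa$ be the SE kernel and $\zeta^{(1)}\le\frac12$. For fixed $r$, $\eta$ and $\delta\le\frac12$, and with constants that also depend on these,*
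$$c\,\zeta^{-2}-C\le W(\delta)\le C\zeta^{-2}\log^C(1/\zeta).$$

## 6. Proofs

**Roadmap:** Section 6.1 contains the short general arguments. Sections 6.2 and 6.3 prove the two halves of Theorem 6, and Section 6.4 treats the SE kernel.

We will use one observation repeatedly. Call cells *separated* if their indices are congruent modulo $3$. Their bumps have disjoint supports. Under $\mathbb P$, given all other variables, the coefficients $U_Q$ of separated cells are therefore independent, and each is a standard normal conditioned on an interval $I_Q$.

### 6.1 General Results

**Proof of Proposition 2.** Fix $m$ and write $\zeta=\zeta^{(m)}$. Suppose $\|\hat f-f\|_\infty\le s$. Then the tube of half-width $\zeta-s$ around $\hat f$ lies between the tubes of half-widths $\zeta-2s$ and $\zeta$ around $f$. The output law is thus within $\mathbb P(\|f^{(m)}-f\|_\infty>\zeta-2s\mid f)$ of the true conditional law.

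The function $G(t)=\mathbb P(\|f^{(m)}-f\|_\infty\le t)$ is log-concave by (G1). Also $G(\zeta)=1$, and $G(\zeta/2)\ge e^{-\phi_m}$ by (G2). Hence $G(\zeta-2s)\ge e^{-4s\phi_m/\zeta}\ge1-4s\phi_m/\zeta$. Sum over $m$. ∎

**Proof of Lemma 3.** The supports have bounded overlap, so $\|z\cdot\psi\|_{H^k}\le C_k\ell^{d/2-k}\|z\|_2$ for integers $k\ge0$. Interpolation gives $\|z\cdot\psi\|_{\mathcal H}\le C\ell^{-\nu}\|z\|_2$. For small $c_0$, (G4) applies to the functions $a\psi_{Q,0}$ and $\epsilon\psi_{Q,i}$ together. ∎

**Proof of Theorem 4.** Let $P$ be the joint law, with marginals $P_f,P_{\mathbf g}$. Let $h$ be the density of its absolutely continuous part with respect to $P_f\otimes P_{\mathbf g}$.

For the upper bound, query a fixed sequence which visits each point of a countable dense set infinitely often. Let $Y_n$ be the first $n$ observations. Almost surely, $f$ is a function of $Y_\infty$. Under the law that makes $\mathbf g$ independent of $(f,Y_\infty)$, the martingale $h_n=\mathbb E[h\mid Y_n,\mathbf g]$ therefore converges to $h$ in $L^1$.

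The measure $h_n(Y_n,\cdot)P_{\mathbf g}$ has mass at most $1$. Draw $\hat{\mathbf g}$ from it, placing any missing mass at $0$. The error is at most $1-\int\min(h,h_n)$, which tends to the singular mass $1-\int h$.

For the lower bound, let $S$ be a $P_f\otimes P_{\mathbf g}$-null set carrying the singular part. Remove from $S$ all pairs $(f,\mathbf g)$ whose section $S_{\mathbf g}$ has positive $P_f$-measure. Such $\mathbf g$ form a $P_{\mathbf g}$-null set, so $P(S)$ is unchanged. Now $S$ is null for $P_f\otimes R$, whatever the law $R$.

Take $R$ to be the output law of a given emulator when $f=0$. A transcript of finitely many observations with Gaussian noise has equivalent laws under all $f$. Hence $(f,\hat{\mathbf g})\notin S$ almost surely, and the error is at least $P(S)$.

Finally, the prior of Section 2.1 has a density with respect to a product measure. It therefore has one with respect to the product of its own marginals. ∎

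**Proof of Theorem 5.** Run an emulator with $W(\delta)$ queries. Then run the multi-fidelity strategy, answering its low fidelity queries from $\hat{\mathbf g}$, with artificial noise if needed. Given $f$, couple $\hat{\mathbf g}$ and $\mathbf g$ maximally, and use the same subsequent randomness in both runs. With probability at least $1-\delta$ we have $\hat{\mathbf g}=\mathbf g$. The two runs then make the same queries to $f$, apart from those of the emulator. ∎

### 6.2 The Lower Bounds in Theorem 6

Let $g=f^{(M-1)}$. We first show that it nearly touches the wall.

**Lemma 8.** *For all $t>0$, $\ \mathbb P(\|g-f\|_\infty\le\zeta-t)\le e^{-cDt/\zeta}$.*

**Proof.** We may assume $t\le\zeta$. Apply Lemma 3 with $\epsilon=0$ and $\ell\in[\zeta^{1/\nu}/2,\zeta^{1/\nu}]$, so that $a\ge c\zeta$. Choose at least $D/3^d$ separated cells, and condition on everything except their $U_Q$. Each $I_Q$ has length at most $2\zeta/a\le C$. If $\|g-f\|_\infty\le\zeta-t$, then each $U_Q$ is at distance at least $t/a$ from both ends of $I_Q$.

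If $0\notin I_Q$, the density of $U_Q$ is monotone on $I_Q$. If $0\in I_Q$, it is within a constant factor of uniform. In both cases, $U_Q$ is closer than $t/a$ to an end with probability at least $c\min\{1,t/(a|I_Q|)\}\ge ct/(2\zeta)$. Independence completes the proof. ∎

Next we show that an emulator cannot locate the wall that precisely. Under $\mathbb P_{\rm GP}$, the average $u=M^{-1}\sum_mf^{(m)}$ has law $\mathcal{GP}(0,\kappa/M)$ and is independent of the differences $f^{(m)}-f$. Both $A$ and $f-u$ are determined by these differences. So under $\mathbb P$, the process $u$ has the same law and is independent of $f-u$.

The constant function satisfies $\|1\|_{\mathcal H}^2\le Cr^d$, as a smooth cut-off outside $\mathcal X$ shows. Applying (G4) to $u$, we can write $f=\theta+f'$. Here the scalar $\theta$ is centred Gaussian with variance $1/(Cr^d)$ and is independent of $f'$.

Take an emulator with error at most $\delta$, padded to make exactly $n$ queries. Condition on $f'$, on its internal randomness and on its observations. Then its output $\hat g$ is fixed, and $\theta$ is Gaussian with variance
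$$\sigma^2=(Cr^d+n/\eta^2)^{-1}.$$
Moreover, $\|\hat g-f\|_\infty=c_1+|\theta-\theta_0|$, where $c_1$ is half the range of $\hat g-f'$ and $\theta_0$ is its midrange.

Let $T_t$ be the event $\zeta-t<\|\hat g-f\|_\infty\le\zeta$. By Lemma 8 and the definition of the error,
$$
\Pr(T_t)\ge1-e^{-cDt/\zeta}-\delta,\qquad \Pr(\|\hat g-f\|_\infty>\zeta)\le\delta. \tag{1}
$$
The event $T_t$ confines $\theta$ to a set of length at most $2t$, so $\Pr(T_t)\le t/\sigma$. Suppose $D\to\infty$ and $n=o(\eta^2D^2/\zeta^2)$. Then $\sigma D/\zeta\to\infty$, since $r^d\le D$. Taking $t=\sqrt{\sigma\zeta/D}$ in (1) shows that $\delta\to1$.

Now let $\delta\le1/14$, $b=\sqrt{2\log(2/\delta)}$ and $t=\sigma/b$. Moving $\theta$ away from $\theta_0$ by $t$ is injective and preserves length. It maps $T_t$ into the event $\|\hat g-f\|_\infty>\zeta$.

Except with probability $\delta$, the variable $\theta$ is within $b\sigma$ of its conditional mean. There, the move reduces the density by a factor of at most $e^{3/2}<5$. Hence $\Pr(T_t)\le\delta+5\delta$. By (1), $1-e^{-cDt/\zeta}\le7\delta\le\frac12$, and so $cDt/\zeta\le14\delta$. This says that $\sigma\le Cb\delta\zeta/D$, which is the claimed bound on $n$. ∎

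### 6.3 The Upper Bound in Theorem 6

The approximations are independent given $f$, so we may emulate them separately and add the errors. The bound increases as the tube narrows. It thus suffices to emulate one approximation $g=f^{(m)}$ with error $C\delta$, and then rescale $\delta$. In this section $\zeta=\zeta^{(m)}$ and $D=r^d\zeta^{-d/\nu}$.

Choose $\ell_0\in[\zeta^{1/\nu}/2,\zeta^{1/\nu}]$ with $r/\ell_0$ an integer, and set
$$
B=\Big\lceil C_0\log\frac r{\zeta\delta}\Big\rceil,\qquad \ell=\frac{\ell_0}{B^2},\qquad a=c_0\ell^\nu,\qquad \epsilon=\frac a{B^{d+3}},\qquad \tau=3^d(1+2d)B\epsilon .
$$
The constant $C_0$ is large and is chosen last; the other constants in this proof do not depend on it. We write $x\lesssim y$ for $x\le B^Cy$. In particular, $N\lesssim D$ and $\zeta\lesssim\epsilon$. Any quantity which is $\lesssim(r/\zeta\delta)^Ce^{-B}$ is at most $\delta$.

Let $\mathcal Z=\{z:\|z\|_\infty\le B\}$ and
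$$w_z=g_0-f+\epsilon z\cdot\psi .$$
Then $\|w_z-w_0\|_\infty\le\tau$ for $z\in\mathcal Z$. We write $\gamma$ for standard Gaussian measure in any finite dimension.

**Regularity and sparsity.** Let $\mathcal R$ be the set of $h\in C^2(\mathcal X)$ with the following property. On each cube of the grid of side $\ell_0$, there is a polynomial $P$ of degree at most $\lfloor\nu\rfloor$ with $\ell_0^j|\nabla^j(h-P)|\le B\zeta$ for $j=0,1,2$. This set is closed, symmetric and convex. Define
$$
E=\{f,g_0\in\mathcal R,\ Z\in\mathcal Z\},\qquad E'=\{\|U\|_\infty\le B\},\qquad\mathbb P'=\mathbb P(\cdot\mid E).
$$
The five lemmas below are proved in Sections 6.3.1–6.3.5.

**Lemma 9.** *We have $\mathbb P(E\cap E')\ge1-e^{-B}$. If $f,g_0\in\mathcal R$ and $\|w_0\|_\infty\le2\zeta$, then for all $z\in\mathcal Z$,*
$$|\nabla w_z|\le\frac{\zeta}{6\sqrt d\,\ell},\qquad\|\nabla^2w_z\|_{\rm op}\le\frac\zeta{\ell^2}.$$
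*In particular, $w_z$ varies by at most $\zeta/2$ on each $Q^+$.*

Call a cell *hot* if $\max_Q|g-f|\ge\zeta-4\tau$.

**Lemma 10.** *For any $k$ separated cells, the $\mathbb P$-probability that $E\cap E'$ holds and all of them are hot is at most $q^k$, where $q=40B\tau/a\le CB^{-d-1}$.*

There are at most $NC^B$ connected sets of $B$ cells, and each contains at least $B/3^d$ separated cells. Therefore
$$
\mathbb P'(\text{some cluster of hot cells has at least }B\text{ cells})\le2\big(e^{-B}+NC^Bq^{B/3^d}\big)\le\delta. \tag{2}
$$

Let $V_Q$ be the union of the cells whose indices are within $2B$ of that of $Q$ in every coordinate. Define three functions of $(f,g_0)$:
$$
p=\gamma\{z\in\mathcal Z:\|w_z\|_\infty\le\zeta\},\qquad \bar p=\gamma\{z:\|w_z\|_\infty\le\zeta\},
$$
$$
p_Q=\mathbf 1\{p>0\}\;\gamma\{z\in\mathcal Z:|w_z|\le\zeta\text{ outside }V_Q\}.
$$
Let $\Omega(f)$ be $\mathbf 1_{\mathcal R}(f)$ times the $\mathbb P_{\rm GP}$-probability, given $f$, that the other approximations lie in their tubes. It is log-concave by (G1). Under $\mathbb P'$, the pair $(f,g_0)$ has density
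$$\frac{\Omega(f)\,\mathbf 1_{\mathcal R}(g_0)\,p(f,g_0)}{\xi\,\mathbb P(E)}\tag{3}$$
with respect to its law under $\mathbb P_{\rm GP}$. We claim that
$$
\mathbb E'[\bar p/p]\le2,\qquad \mathbb E'[p_Q/p]\le4. \tag{4}
$$

The first bound follows from (3), since $\mathbb E_{\rm GP}[\Omega\bar p]\le\xi$. For the second, let $G_Q(t)$ be the $\mathbb P_{\rm GP}$-probability of the event obtained from $A$ by changing the constraint on $V_Q$ to $|g-f|\le t$. This function is log-concave by (G1), and $G_Q(\zeta)=\xi$. By Lemmas 9 and 10,
$$G_Q(\zeta-2\tau)\ge\xi\big(1-e^{-B}-(5B)^dq\big)\ge\xi/2 .$$
Log-concavity then gives $G_Q(\zeta+2\tau)\le2\xi$. If $p>0$, then $\|w_z\|_\infty\le\zeta+2\tau$ for all $z\in\mathcal Z$. Hence $\mathbb E_{\rm GP}[\Omega p_Q]\le G_Q(\zeta+2\tau)$, and (4) follows.

**The first stage.** Each cell is the disjoint union of $3^d$ relatively open faces, which include its interior and its vertices. Define
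$$|\!|\!|h|\!|\!|^2=\sum_Q\ \sum_{F\text{ a face of }Q}\operatorname{avg}_Fh^2 .$$
The next lemma is the key step. Although the constraint is in the supremum norm, it shows that the sensitivity of $p$ to $f$ is controlled by this averaged norm.

**Lemma 11.** *The function $p$ is Lipschitz in $f$ for the supremum norm. If $f,g_0\in\mathcal R$ and $p(f,g_0)>0$, then for every continuous $h$,*
$$
\limsup_{t\downarrow0}\frac{p(f+th,g_0)-p(f,g_0)}t\;\lesssim\;\frac1\zeta\Big(\bar p\sum_Qp_Q\Big)^{1/2}|\!|\!|h|\!|\!| .
$$

**Lemma 12.** *For each integer $n_0\ge1$, there is a fixed list $(x_t)$ of at most $C(1+\eta^2)Nn_0$ points such that, for all $h\in\mathcal H$,*
$$n_0|\!|\!|h|\!|\!|^2\le C\Big(\|h\|_{\mathcal H}^2+\eta^{-2}\sum_th(x_t)^2\Big).$$

The bracket is the squared Cameron–Martin norm of the ordinary GP posterior given the data $Y$ from this design.

Define a law $\mathbb Q$ as follows. The function $f$ has density proportional to $\Omega$ with respect to the GP, and $Y$ is drawn given $f$. Independently, $g_0$ has its Gaussian law conditioned on $\mathcal R$. By (3), the $\mathbb P'$-law of $(f,Y,g_0)$ is $p\,\mathbb Q/\mathbb E_{\mathbb Q}p$. Put
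$$\hat p=\mathbb E_{\mathbb Q}[p\mid Y,g_0],\qquad \mathbb P''=\hat p\,\mathbb Q/\mathbb E_{\mathbb Q}p .$$

Under $\mathbb Q$, given $(Y,g_0)$, the function $f$ has a bounded log-concave density with respect to the ordinary GP posterior, so (G3) applies to $p(\cdot,g_0)$. Where $p=0$, the gradient vanishes whenever it exists, because $p$ is at its minimum. Elsewhere, Lemmas 11 and 12 bound it. Using Cauchy–Schwarz and (4) in the last step,
$$
\|\mathbb P'-\mathbb P''\|_{\rm TV}=\frac{\mathbb E_{\mathbb Q}|p-\hat p|}{2\,\mathbb E_{\mathbb Q}p}\lesssim\frac1{\zeta\sqrt{n_0}}\,\mathbb E'\Big[\Big(\frac{\bar p}p\sum_Q\frac{p_Q}p\Big)^{1/2}\Big]\le\frac{\sqrt{8N}}{\zeta\sqrt{n_0}} .
$$
Choose $n_0\lesssim D/(\zeta\delta)^2$ so that this distance is at most $\delta$. Step 1 then uses $\lesssim(1+\eta^2)D^2/(\zeta\delta)^2$ queries.

The measures $\mathbb P'$ and $\mathbb P''$ give $(Y,g_0)$ the same law. Under $\mathbb P''$, the function $g_0$ is independent of $f$ given $Y$. Thus $\mathbb P''$ is exactly what step 1 produces if $(f,Y)$ has its $\mathbb P''$-law. The actual law of $(f,Y)$ is within $\delta+e^{-B}$ of that law. We conclude that $(f,\hat g_0)$ is within $3\delta$ of the $\mathbb P'$-law of $(f,g_0)$.

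**The second stage.** Steps 2–4 use only $\hat g_0$ and fresh queries. At a cost of $3\delta$, we may therefore assume that their input is $(f,g_0)\sim\mathbb P'$. Then $p>0$, and Lemma 9 applies. Our task is to sample the $\mathbb P'$-law of $Z$ given $(f,g_0)$, which is $\gamma$ conditioned on $\{z\in\mathcal Z:\|w_z\|_\infty\le\zeta\}$.

To *measure* $w_z(x)$ to accuracy $s\le d$, we average $\lceil2B(1+\eta^2)/s^2\rceil$ queries to $f$ at $x$. This fails with probability at most $2e^{-B}$. We give the stage a budget of $(1+\eta^2)B^CD^2/(\zeta\delta)^2$ queries. It then makes $\lesssim D^2/(\zeta\delta)^2$ measurements, and all are accurate with probability at least $1-\delta$.

By the gradient bound in Lemma 9, step 2 needs $\lesssim1$ measurements per cell, each of accuracy $\tau/2$. This costs $\lesssim(1+\eta^2)N/\zeta^2$ queries. When they are accurate, an unmarked cell satisfies $\max_Q|w_z|\le\zeta$ for all $z\in\mathcal Z$. A marked cell has $\max_Q|w_0|\ge\zeta-3\tau$, so it is hot whatever the value of $Z\in\mathcal Z$. By (2), we may also assume that each marked cluster has fewer than $B$ cells.

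Different clusters involve disjoint sets of coefficients, so the target law factorises over the clusters. With exact tests, steps 3 and 4 would sample it exactly. Call this the *ideal run*.

Let $\alpha_{\mathcal C}$ be the acceptance probability of the cluster $\mathcal C$. Then $p=\gamma(\mathcal Z)\prod_{\mathcal C}\alpha_{\mathcal C}$. If $Q$ belongs to $\mathcal C$, then $\mathcal C$ lies inside $V_Q$, and so $p_Q\ge p/\alpha_{\mathcal C}$. Given $(f,g_0)$ and the marking, the ideal run therefore tests $Q$ at most $p_Q/p$ times in expectation. By (4), these expectations sum to at most $4N$ on average.

**Lemma 13.** *Let $f,g_0\in\mathcal R$ with $\|w_0\|_\infty\le2\zeta$, and fix a cell $Q$ and an integer $K\ge0$. There is a test which, if its measurements are accurate, either decides correctly whether $\max_Q|w_z|\le\zeta$ or aborts. With accurate measurements it uses at most $T(z)$ queries and aborts only if $J(z)\ge1$. Here $T,J\ge0$ do not depend on the noise, and for $z\sim\gamma(\cdot\mid\mathcal Z)$,*
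$$\mathbb E\,T(z)\lesssim(1+\eta^2)4^K/\zeta^2,\qquad\mathbb E\,J(z)\lesssim4^{-K}.$$

Give the real and ideal runs the same proposals, and sum $T$ and $J$ over all tests of the ideal run. By Wald's identity, on the events assumed above, the expected sums are $\lesssim(1+\eta^2)N4^K/\zeta^2$ and $\lesssim N4^{-K}$ respectively.

Choose $K$ with $4^K\lesssim N/\delta$ so that the second expectation is at most $\delta$. The first is then $\lesssim(1+\eta^2)D^2/(\zeta^2\delta)$. By Markov's inequality, the budget suffices except with probability $\delta$.

Outside events of total probability $C\delta$, the real run thus agrees with the ideal one. Since $\|\mathbb P-\mathbb P'\|_{\rm TV}\le e^{-B}$, the emulator has error at most $C\delta$. ∎

#### 6.3.1 Proof of Lemma 9

Fix a cube of side $\ell_0$, and rescale $h\sim\mathcal{GP}(0,\kappa)$ to $\ell_0^{-\nu}h(\ell_0\,\cdot)$. The rescaled spectral density is at most $C|\omega|^{-2\nu-d}$. Split the process at frequency $|\omega|=1$.

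The high frequency part has uniformly bounded spectral moments of some order greater than $4$, because $\nu>2$. By Dudley's bound, its $C^2$ norm on a unit cube has mean at most $C$. For the low frequency part, the derivatives of order $k=\lfloor\nu\rfloor+1$ have spectral density at most $C|\omega|^{2k-2\nu-d}$, which is integrable on the unit ball. Their suprema on a unit cube therefore also have mean at most $C$.

By Taylor's theorem, the seminorm $\inf_P\max_{j\le2}\ell_0^j\|\nabla^j(h-P)\|_\infty$ on the original cube has mean at most $C\zeta$. The same holds for $g_0$ by Jensen's inequality. Gaussian concentration and a union bound give $\mathbb P_{\rm GP}(E\cap E')\ge1-CNe^{-cB^2}\ge1-e^{-B}$. By (G2), this transfers to $\mathbb P$.

For the second claim, on each cube of side $\ell_0$ there is a polynomial $P$ with $\ell_0^j|\nabla^j(w_0-P)|\le2B\zeta$ for $j\le2$. Then $|P|\le(2B+2)\zeta$ on that cube. By the equivalence of norms on polynomials of bounded degree, $|\nabla^jw_0|\le CB\zeta\ell_0^{-j}$. Also $|\nabla^j(w_z-w_0)|\le CB\epsilon\ell^{-j}$. For $j=1,2$, both bounds are at most $C\zeta/(B\ell^j)$, which suffices. ∎

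#### 6.3.2 Proof of Lemma 10

If $|y|\le B$ and $|y'-y|\le1/B$, the standard normal density at $y'$ is at least a fifth of that at $y$. This has the following consequence. Let $I$ be an interval, and let $S\subset[-B,B]$ have length at most $s$. Suppose that $[y-1,y]\subset I$ for every $y\in S$. Then
$$\gamma(S)\le5Bs\,\gamma(I).\tag{5}$$
The same holds with $[y,y+1]$ in place of $[y-1,y]$.

Condition on everything except the $U_Q$ of the given cells. Suppose that $E\cap E'$ holds and $\max_Q(g-f)\ge\zeta-4\tau$. Since $\psi_{Q,0}=1$ on $Q$, the variable $U_Q$ is within $4\tau/a$ of the upper end of $I_Q$. By Lemma 9, $g-f\ge0$ on $Q^+$. As $a\le\zeta$, it follows that $[U_Q-1,U_Q]\subset I_Q$. Also $|U_Q|\le B$.

These three conditions define a subset of $I_Q$ which is determined by the conditioning. By (5), its conditional probability is at most $20B\tau/a$. The lower wall is symmetric, and the $U_Q$ are conditionally independent. ∎

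#### 6.3.3 Proof of Lemma 11

With the other coefficients fixed, $\max_Qw_z$ and $\min_Qw_z$ are affine in $z_{Q,0}$, with slope $\epsilon$. Hence $\|w_z\|_\infty$ lies in a given interval of length $s$ with probability at most $2Ns/\epsilon$. This proves the Lipschitz property.

The increment $p(f+th,g_0)-p(f,g_0)$ is at most the measure of the set of $z\in\mathcal Z$ with $\|w_z-th\|_\infty\le\zeta<\|w_z\|_\infty$. For such $z$, any maximiser $x$ of $|w_z|$ satisfies
$$\zeta<|w_z(x)|=\|w_z\|_\infty\le\zeta+t|h(x)|.\tag{6}$$
Fix a cell $Q$ and a face $F$ of $Q$, of dimension $j$. Let $S$ be the set of $z\in\mathcal Z$ for which (6) holds at some $x\in F$ with $w_z(x)>0$. The other sign is symmetric. Lemma 9 applies because $p>0$. Fix $b>0$ and consider two cases.

*Case 1: $|h(x)|\le b$.* Here $\max_Qw_z\in(\zeta,\zeta+tb]$. Given the other coefficients, this confines $z_{Q,0}$ to an interval of length $tb/\epsilon$. By Lemma 9, $w_z\ge0$ on $Q^+$. Lowering $z_{Q,0}$ by at most $1$ therefore preserves the inequality $\|w_z\|_\infty\le\zeta+tb$. By (5) and Fubini's theorem, this case has measure at most
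$$\frac{5Btb}\epsilon\,\gamma\{z:\|w_z\|_\infty\le\zeta+tb\}=\frac{5Btb}\epsilon\,(\bar p+o(1))\qquad\text{as }t\downarrow0 .$$

*Case 2: $|h(x)|>b$.* Here $y=w_z(x)$ lies in $(\zeta,\zeta+th(x)^2/b]$. Since $F$ is relatively open, the tangential gradient $\nabla_Fw_z(x)$ vanishes.

Let $I$ be the set of coordinate directions of $F$. Fix all coefficients except $z_{Q,0}$ and $z'=(z_{Q,i})_{i\in I}$. Let $v$ be $w_z$ with these $j+1$ coefficients set to zero. On $F$,
$$w_z(x)=v(x)+\epsilon z_{Q,0}+\epsilon\,z'\cdot(x-c_Q)_I/\ell .$$
The free coefficients are therefore determined by $(x,y)$:
$$
z'=-\frac\ell\epsilon\nabla_Fv(x),\qquad z_{Q,0}=\frac{y-v(x)+\nabla_Fv(x)\cdot(x-c_Q)_I}\epsilon .
$$
This map is $C^1$, and $z'$ does not depend on $y$. By Lemma 9, the absolute value of its Jacobian is
$$\epsilon^{-1}(\ell/\epsilon)^j|\det\nabla_F^2v|\le\epsilon^{-1}\big(\zeta/(\epsilon\ell)\big)^j\lesssim\zeta^{-1}\ell^{-j}.$$
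By the area formula, the free coefficients lie in a set of Lebesgue measure $\lesssim t\operatorname{avg}_Fh^2/(b\zeta)$. Its Gaussian measure is no larger.

By (6), we must also have $|w_z|\le\zeta+t\|h\|_\infty$ outside $V_Q$. This condition involves only the fixed coefficients, and their admissible values have measure at most $2p_Q+o(1)$. The factor $2$ accounts for the truncation of the free coefficients in the definition of $p_Q$.

Adding the two cases gives
$$\limsup_{t\downarrow0}\gamma(S)/t\lesssim\zeta^{-1}\big(b\,\bar p+p_Q\operatorname{avg}_Fh^2/b\big).$$
Optimising over $b$ yields a bound $\lesssim\zeta^{-1}(\bar p\,p_Q\operatorname{avg}_Fh^2)^{1/2}$. Sum over cells, faces and signs, and apply Cauchy–Schwarz. ∎

#### 6.3.4 Proof of Lemma 12

Let $k=\lfloor d/2\rfloor+1$, so that $d/2<k\le\nu+d/2$. Consider a cube $R$ of side at most $1$. By the Bramble–Hilbert lemma and the Sobolev embedding, $h$ is uniformly within $C\|\nabla^kh\|_{L^2(R)}$ of a polynomial of degree less than $k$ on $R$. On a $j$-dimensional face $F'$ of $R$, such a polynomial is controlled by its values on a regular grid $\Xi\subset F'$ of $k^j$ points. Hence
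$$\sup_{F'}h^2\le C\Big(\sum_{x\in\Xi}h(x)^2+\int_R|\nabla^kh|^2\Big).$$

Let $F$ be a face of $Q$ of dimension $j\ge1$. Divide $Q$ into cubes of side $\ell/\lceil n_0^{1/j}\rceil$. Between $n_0$ and $2^dn_0$ of them have a $j$-dimensional face in $F$. Add the corresponding grids to the design and sum the inequality over these cubes. This bounds $n_0\operatorname{avg}_Fh^2$ by $C(\sum h(x)^2+\int_Q|\nabla^kh|^2)$, where the sum runs over the added points. If $F$ is a vertex, add it $n_0$ times.

Finally, repeat each point $\lceil\eta^2\rceil$ times, sum over $Q$ and $F$, and use $\int_{\mathcal X}|\nabla^kh|^2\le C\|h\|_{\mathcal H}^2$. ∎

#### 6.3.5 Proof of Lemma 13

Put $\ell_k=\ell2^{-k}$ and $s_k=d\zeta4^{-k}$. By Lemma 9 and multilinear interpolation, the maximum of $|w_z|$ on a cube of side $\ell_k$ exceeds its maximum over the vertices by at most $s_k$.

At level $0$, the only *live* cube is $Q$. At level $k$, the test measures $w_z$ to accuracy $s_k$ at the vertices of the live cubes, and proceeds as follows.

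- If some measured absolute value exceeds $\zeta+s_k$, it rejects.
- Otherwise, it discards each cube whose measured absolute values are all at most $\zeta-2s_k$. If no cube survives, it accepts.
- If some cube survives and $k=K$, it aborts. If $k<K$, the $2^d$ children of each survivor become the live cubes of the next level.

Assume that the measurements are accurate. A rejection is then correct. Discarded cubes satisfy $|w_z|\le\zeta$, so an acceptance is also correct.

Suppose a cube survives level $k$. Then $\max_Q|w_z|\le\zeta+3s_k$, and the cube has a vertex $x$ with $|w_z(x)|\ge\zeta-3s_k$. Let $I(x)$ be the set of directions $i$ for which both points $x\pm\ell_ke_i$ lie in $Q$. Taylor's theorem at these points, with Lemma 9, gives
$$
\big||w_z(x)|-\zeta\big|\le3s_k,\qquad|\partial_iw_z(x)|\le7s_k/\ell_k\quad\text{for all }i\in I(x).\tag{7}
$$
Let $J_k(z)$ be the number of points of the level $k$ grid in $Q$ which satisfy (7). At most $2^dJ_k(z)$ cubes survive level $k$.

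The coordinates of $z$ are independent, with densities at most $1$. Fix a grid point $x$ and the coefficients of all cells other than $Q$. For each $i\in I(x)$, condition (7) confines $z_{Q,i}$ to an interval of length $14s_k2^k/\epsilon\lesssim2^{-k}$. Given all the $z_{Q,i}$ with $i\ge1$, it confines $z_{Q,0}$ to a set of length at most $12s_k/\epsilon\lesssim4^{-k}$.

There are at most $2^d2^{k|I|}$ grid points with $I(x)=I$. Summing over $I$ gives $\mathbb EJ_k\lesssim4^{-k}$. Take
$$J=J_K,\qquad T=CB(1+\eta^2)\Big(s_0^{-2}+\sum_{k<K}J_k\,s_{k+1}^{-2}\Big).$$
Since $s_k^{-2}\le16^k/\zeta^2$, both bounds follow. ∎

### 6.4 Proof of Corollary 7

For the upper bound, repeatedly query a point of largest GP posterior variance. This design does not depend on the observations. After $n$ queries, the largest variance is at most $C\Psi_n/n$, where the maximum information gain satisfies $\Psi_n\le C\log^{d+1}n$ (Srinivas et al., 2010).

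Let $\mu_n$ be the posterior mean. The increments of $f-\mu_n$ have no larger variance than those of $f$. Dudley's bound and concentration give $\|f-\mu_n\|_\infty\le Cn^{-1/2}\log^Cn$ with $\mathbb P_{\rm GP}$-probability at least $1-\delta/2$. This event is symmetric and convex in $f$ and the noise, so (G2) transfers it to $\mathbb P$. Also $\phi_m\le C\log^{d+1}(1/\zeta^{(m)})$ (van der Vaart and van Zanten, 2009). Now apply Proposition 2.

For the lower bound, fix a point $x_0$. Repeat the argument of Section 6.2 with $\theta=u(x_0)$ and $f=\theta\,\kappa(\cdot,x_0)/\kappa(x_0,x_0)+f'$. Given $f'$ and the emulator's transcript, $f(x_0)$ is Gaussian with variance at least $\sigma^2=(C+n/\eta^2)^{-1}$. The emulator must achieve $|\hat g(x_0)-f(x_0)|\le\zeta$ with probability at least $\frac12$. This forces $\sigma\le2\zeta$. ∎

## 7. Conclusion

We measured the worth of low fidelity approximations by the cost of emulating them from evaluations of the target. Under uniform approximation bounds on independent GPs, this cost is finite, so approximations give an additive head start. For Matérn kernels with $\nu>2$, we determined it up to logarithmic factors. It is governed by the narrow gap between an approximation and the wall of its tube.

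Our upper bound uses second derivatives, and we do not know whether the same rate holds for $\nu\le2$. We also leave open whether it can be attained by a computationally efficient emulator.
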